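# When Weight Sharing is Crucial: Lattice Hardness and the Optimality of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that shares weights can use the low frequency part of a target to learn its high frequency part. Shalev-Shwartz, Shamir and Shammah proved this for two particular targets, with the upper layers known, and showed that gradient descent fails on them without weight sharing. We show that the phenomenon is one of computational complexity, and we determine when it occurs. Our lower bounds assume that Learning With Errors is subexponentially hard. First, we give a noise-free task on two Gaussian patches of dimension $d$, which a ReLU ConvNet learns by SGD in polynomial time. Networks without weight sharing remain at chance level for time $2^{d^{\Omega(1)}}$, for any depth and width, and for any optimizer that respects sign changes of the input coordinates, such as SGD, Adam or Muon. Second, we treat every smooth target that depends on a constant number of filter responses, under sufficient label noise. For convolutional, locally connected and fully connected architectures, one spectral quantity determines the loss that can be reached efficiently. SGD reaches it with at most quasi-polynomial overhead, and no efficient algorithm with the same symmetry does better.

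## 1 Introduction

When training fails although the network is expressive enough and data is plentiful, there are three possible culprits: the optimizer, the architecture, and the task. Telling them apart is a basic goal of the theory of deep learning. A lower bound for gradient descent does not do so, since another optimizer might succeed with the same network.

Shalev-Shwartz, Shamir and Shammah [21] studied targets obtained by applying a filter to $k$ patches and feeding the responses to a function $g$, which we call the *head*. They identified two relevant properties: whether $g$ has a low frequency component, and whether the trained network shares weights (WS). For two heads that mix low and high frequencies, they proved that gradient descent succeeds with weight sharing and fails without it. Their analysis assumes that the head is known to the network. Their experiments suggest that this assumption is unnecessary, and they propose examining broader families of tasks.

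We answer the resulting questions for Gaussian inputs and a constant number of patches and filters. The negative results rest on the Learning With Errors (LWE) assumption. The positive results are unconditional.

1. **Changing the optimizer does not replace weight sharing.** On a noise-free task with two patches, a ConvNet with an unknown head is trained to any accuracy in polynomial time. Locally connected (LC) and fully connected (FC) networks stay at chance level for time $2^{d^{\Omega(1)}}$ (Theorems 1 and 2).
2. **The same obstruction governs every head.** Call a subspace of filter responses a *barrier* if the head has no low frequency dependence on the remaining responses. With enough label noise, no efficient learner crosses a barrier compatible with its symmetry (Theorem 4).
3. **Nothing else stops SGD.** SGD on all layers, with one constant step size, does as well as the best predictor at some barrier (Theorem 5). It therefore matches every efficient learner with the same symmetry, up to a quasi-polynomial overhead (Theorem 3).

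Weight sharing helps because it makes fewer subspaces compatible with the symmetry. With a single shared filter, only the two trivial subspaces are left. In that case, if *any* efficient algorithm beats the constant predictor on a noisy target, then SGD on the ConvNet learns that target completely.

These results have limits. The general lower bound needs label noise that grows with the Fourier norm of the head, whereas the two-patch separation needs none. The exponents in our upper bounds are large and depend on the numbers of patches and filters. We also do not settle the complexity of heads whose lowest degree is unbounded but below a fixed power of $\log d$.

Section 2 describes the setting. Section 3 gives the two-patch separation, which shows the reduction in its simplest form. Section 4 contains the main result. Proofs are in the appendices.

### 1.1 Related Work

Polynomial gaps in sample complexity between convolutional and other architectures appear in [14, 15, 25]; see also [18]. Malach and Shalev-Shwartz [16] give a superpolynomial gap for gradient descent, which is due to locality. Barzilai and Shamir [7] prove unconditional lower bounds for plain SGD, under conditions on the step size and the gradient distribution. For arbitrary architectures, such bounds are obstructed by the fact that SGD can emulate general algorithms [3].

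Using the symmetry of a training algorithm to turn one target into a hard class goes back to Ng [19]. Shamir [22] and Abbe and Boix-Adserà [1] combined this idea with cryptographic assumptions. The closest result is the hardness in [1] of a noisy sum modulo 8 for FC networks. Hardness of *periodic* functions of a Gaussian projection follows from continuous LWE [10, 13, 23], and has been applied to agnostic learning [12, 24]. Theorem 1 combines these ideas with rounding [6]. The new step in Theorem 4 is a reduction that applies to an arbitrary head, given only its low degree Hermite weight.

Barriers are a quantitative version of the intermediate subspaces in the theory of leap complexity [2, 8, 11], where the evidence for hardness comes from statistical queries, low degree polynomials or specific dynamics. Our positive proof follows the two-timescale view of Bietti, Bruna and Pillaud-Vivien [8]. It also uses a determinant potential from subspace estimation [26], and Bach's treatment of random features [4, 5].

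## 2 Targets, Architectures and Learners

The input $\mathbf x=(\mathbf x_1,\ldots,\mathbf x_k)$ consists of $k$ independent standard Gaussian patches in $\mathbb R^d$. There are $r$ filters per patch. We fix $k$ and $r$, put $p=kr$, and assume $d\ge 2r$. The letter $C$ denotes a constant that depends only on $k$, $r$ and Assumption 1 below, and may change between occurrences. Matrix norms are Frobenius norms unless marked otherwise. Norms and inner products of functions are in $L^2$ of the standard Gaussian measure.

**Architectures.** A first layer is a $p\times kd$ matrix $\mathbf W$ with orthonormal rows, of one of three types.

| Architecture $\mathsf A$ | First layers $\mathcal W_{\mathsf A}$ | Symmetries $\mathcal G_{\mathsf A}$ |
|---|---|---|
| WS | $\mathrm{diag}(W,\ldots,W)$, $W\in\mathbb R^{r\times d}$ | $\mathrm{diag}(R,\ldots,R)$, $R\in O(d)$ |
| LC | $\mathrm{diag}(W_1,\ldots,W_k)$, $W_l\in\mathbb R^{r\times d}$ | $\mathrm{diag}(R_1,\ldots,R_k)$, $R_l\in O(d)$ |
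| FC | any | $O(kd)$ |

We call the free matrices ($W$, the $W_l$, or $\mathbf W$ itself) the *blocks*. We have $\mathcal W_{WS}\subset\mathcal W_{LC}\subset\mathcal W_{FC}$, and $\mathcal G_{\mathsf A}$ acts transitively on $\mathcal W_{\mathsf A}$.

**Targets.** A target consists of a first layer $\mathbf U$ and a head $g:\mathbb R^p\to[-1,1]$. Labels $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid\mathbf x]=g(\mathbf U\mathbf x)$. The *risk* of a predictor is
$$\mathcal R(f)=\mathbb E\,(f(\mathbf x)-g(\mathbf U\mathbf x))^2 .$$
If $g$ is $\pm1$-valued, the labels are noise-free, and $\mathcal R(f)$ bounds the classification error of $\mathrm{sign}\, f$. Any activation applied to the target's filter responses is part of $g$.

**SGD.** In the positive results we train the network
$$f(\mathbf x)=\sum_{j=1}^m v_j\,\mathrm{ReLU}\big(\langle\mathbf h_j,(\mathbf W\mathbf x,1)\rangle\big)$$
on the objective
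$$J=\tfrac12\mathbb E(f(\mathbf x)-y)^2+\tfrac{\lambda m}{2}\|\mathbf v\|^2 .$$
Initially the blocks are uniformly random, the $\mathbf h_j$ are standard Gaussian, and $\mathbf v=0$. Each step uses $N$ fresh examples and updates all three layers with the same step size $\eta$. Each block $X$ is then projected to $(XX^\top)^{-1/2}X$, the nearest matrix with orthonormal rows. The output is a uniformly random iterate.

**Learners.** In the negative results, a *learner of cost $T$* is any randomized circuit of size $T$ that receives at most $T$ examples and a test point, and outputs a prediction. It may depend on the head. It is *equivariant* under a group of orthogonal matrices if applying an element of the group to all training and test inputs leaves the law of the prediction unchanged.

Suppose that the input enters a network only through an LC or FC layer, with any number of channels and with independent, symmetrically distributed initial weights. Negate one input coordinate together with the weights attached to it. This preserves all activations and negates the corresponding gradient entries. SGD, momentum, weight decay, Adam, Shampoo and Muon all commute with this operation. They are therefore equivariant under sign changes, whatever the depth, loss, batch size, step sizes and number of epochs. With Gaussian initialization, SGD on architecture $\mathsf A$ is also $\mathcal G_{\mathsf A}$-equivariant [1, 15, 19].

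**Assumption 1 (Subexponential LWE).** *There is $c\in(0,1)$ such that the following holds for all large $n$, with $\beta=2^{-n^c}$. Let $\mathbf s$ be uniform in $\{\pm1\}^n$. Consider samples $(\mathbf a,b)$, where $\mathbf a$ is uniform in $[0,1)^n$ and*
$$b=\langle\mathbf a,\mathbf s\rangle+e \bmod 1,\qquad e\sim N(0,\beta^2).$$
*No circuit of size $2^{n^c}$ distinguishes these samples, with advantage $2^{-n^c}$, from samples in which $b$ is uniform and independent of $\mathbf a$.*

This form follows from the subexponential hardness of standard LWE [20] with a subexponential modulus-to-noise ratio, by the reductions to binary secrets [9, 17] and to continuous samples [13]. As usual for continuous LWE, real numbers are handled with $\mathrm{poly}(T)$ bits, and we ignore the exponentially small rounding errors.

## 3 A Threshold and a Wave

Let $k=2$ and $r=1$, and let the target apply one unit filter $\mathbf u$ to both patches. Define $t_d$ by $\Pr[N(0,1)>t_d]=1/d$, and let
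$$g(z_1,z_2)=\begin{cases}1& z_1>t_d,\\ \mathrm{sign}\sin(2\pi d\,z_2)& z_1\le t_d.\end{cases}\tag{1}$$
The low frequency part of this head concerns only the first patch, and decides only a $1/d$ fraction of the labels. Call $\mathbf u$ *dense* if at least half of its entries have magnitude at least $1/(2\sqrt d)$. A uniformly random unit vector is dense with probability $1-o(1)$.

### 3.1 Hardness Result - LC and FC Architectures

**Theorem 1.** *Under Assumption 1, the following holds for all large $d$ and every dense $\mathbf u$. Every learner of cost at most $2^{d^{c/2}}$ that is equivariant under sign changes of the coordinates of $\mathbf x_2$ has expected classification error at least $\frac12-\frac1d$ on the target (1).*

The proof is in Appendix A.1. An equivariant learner performs equally well when the filter on the second patch is multiplied entrywise by an unknown sign vector. That vector plays the role of the LWE secret. LWE samples are turned into Gaussian inputs by the following lemma, as in [13].

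**Lemma 1.** *Let $2\pi^2\gamma^2\ge1$. Draw $a$ uniformly from $[0,1)$, and draw $\xi$ from the standard Gaussian law conditioned on $\gamma\xi\equiv a\pmod 1$. Then $\xi$ is within total variation distance $2e^{-2\pi^2\gamma^2}$ of $N(0,1)$.*

If LWE is only assumed hard for polynomial size circuits, at every inverse polynomial noise level, the same proof rules out learners of polynomial cost. Some assumption is needed: if $\mathrm{NP}\subseteq\mathrm{P/poly}$, a learner could search for a consistent sign vector.

### 3.2 Positive Result - WS Architecture

**Theorem 2.** *Let $d\ge7$ and $\epsilon\in(0,1/2]$. There are hyperparameters for which SGD on the WS architecture uses $\mathrm{poly}(d/\epsilon)$ examples and operations and, for every unit $\mathbf u$, reaches risk at most $\epsilon$ on the target (1) with probability at least $1-\epsilon$.*

The network is not told the head. This is a special case of Theorem 5, as verified in Appendix A.2.

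## 4 General Heads

### 4.1 Definitions, Notation

Given an orthonormal basis of $\mathbb R^p$, write $g=\sum_\alpha\hat g_\alpha\mathrm{He}_\alpha$ in the orthonormal Hermite polynomials. For $\Lambda\ge1$, call $g$ *$\Lambda$-regular* if
$$\sum_{|\alpha|>j}\hat g_\alpha^2\le\Lambda/\sqrt j\qquad\text{for all real }j\ge1 .$$
This does not depend on the basis. It holds for all $\Lambda$-Lipschitz heads, since $\sum|\alpha|\hat g_\alpha^2=\mathbb E\|\nabla g\|^2$ and $\|g\|\le1$. It also allows discontinuous heads such as (1).

For a subspace $V\subseteq\mathbb R^p$, let $g_V$ be the conditional expectation of $g(\mathbf z)$ given the projection of $\mathbf z$ on $V$. Take a basis made of vectors in $V$ and in $V^\perp$, and let $|\alpha|_\perp$ be the total degree in the latter coordinates. Define
$$\mathrm{low}_D(V)=\sum_{1\le|\alpha|_\perp\le D}\hat g_\alpha^2 .$$
This measures the low frequency signal about $V^\perp$ that is available to a learner who already knows $V$.

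Write $\mathbb R^p=(\mathbb R^r)^k$. A subspace is *admissible* for WS if it has the form $V_0\oplus\cdots\oplus V_0$, and for LC if it has the form $V_1\oplus\cdots\oplus V_k$. Every subspace is admissible for FC. A *$(D,\delta)$-barrier* is an admissible $V$ with $\mathrm{low}_D(V)\le\delta$. The whole space is always a barrier. The quantity that governs learning is
$$\mathcal B_{\mathsf A}(D,\delta)=\sup\big\{\|g-g_V\|^2:\ V\text{ is a }(D,\delta)\text{-barrier for }\mathsf A\big\}.$$
The admissible families are nested, so $\mathcal B_{WS}\le\mathcal B_{LC}\le\mathcal B_{FC}$.

Finally, $g$ has *Fourier norm at most $A$* if
$$g(\mathbf z)=\int\cos(\langle\boldsymbol\omega,\mathbf z\rangle+\varphi)\,d\mu(\boldsymbol\omega,\varphi)$$
for a nonnegative measure $\mu$ of mass at most $A$. Our lower bound asks for $A\le1/3$. This is a condition on the noise. Flipping each label with probability $(1-\rho)/2$ multiplies the head by $\rho$, so $\rho=1/(3A)$ suffices for any head of Fourier norm $A\ge 1/3$.

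For example, on any ball, a one-hidden-layer ReLU head agrees with a function whose Fourier norm is polynomial in the width, the weights and the radius. Indeed, on a bounded interval ReLU agrees with a triangular bump, whose Fourier norm is its height.

### 4.2 Main Result

**Theorem 3.** *Under Assumption 1, let $\mathsf A$ be any of the three architectures, let $d$ be large, and let $d\le T\le2^{d^{c/4}}$. There are hyperparameters, depending only on $\mathsf A,k,r,d,T$, for which SGD on $\mathsf A$ uses $\exp((\log T)^C)$ examples and operations and has the following guarantee.*

*Let $g$ be any $T$-regular head of Fourier norm at most $1/3$. Suppose that some learner of cost $T$ has expected risk $R$ when the first layer is uniform in $\mathcal W_{\mathsf A}$. Then for every $\mathbf U\in\mathcal W_{\mathsf A}$, with probability at least $1-1/T$, SGD has risk at most $R+2/T$.*

For WS, the competitor is an arbitrary algorithm facing random shared filters. For LC and FC, note that a $\mathcal G_{\mathsf A}$-equivariant learner has the same risk for all $\mathbf U\in\mathcal W_{\mathsf A}$. The theorem thus covers all such learners on any fixed convolutional target.

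The theorem combines Theorems 4 and 5 below, which bound the attainable risk from both sides by $\mathcal B_{\mathsf A}$. In this sense, the value of weight sharing for a head is $\mathcal B_{LC}-\mathcal B_{WS}$, and the value of locality is $\mathcal B_{FC}-\mathcal B_{LC}$.

When $r=1$, the only subspaces admissible for WS are $\{0\}$ and $\mathbb R^k$. So $\mathcal B_{WS}$ is zero if $\mathrm{low}_D(\{0\})>\delta$, and is the variance of $g$ otherwise. A low frequency component is then both necessary for any efficient learner and sufficient for SGD, as proposed in [21] for gradient descent.

### 4.3 Hardness Result - All Efficient Learners

**Theorem 4.** *Under Assumption 1, the following holds for all large $n$. Let $T=2^{n^{c/2}}$, let $rn\le d\le T$, and let $g$ have Fourier norm at most $1/3$. If $\mathbf U$ is uniform in $\mathcal W_{\mathsf A}$, then every learner of cost at most $T$ has expected risk at least*
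$$\mathcal B_{\mathsf A}(8n^3,16^{-n})-1/T .$$

One LWE sample can be converted into an example whose label correlates with one wave of high frequency. Choosing the wave afresh for every example, while keeping the secret, simulates any mixture of such waves.

The difficulty is that a head with no low Hermite degrees may still have many low Fourier frequencies, which cancel on the bulk of the Gaussian measure. The next lemma removes them with exponentially small error, and without increasing the Fourier norm. Write $\boldsymbol\omega_\perp$ for the projection of $\boldsymbol\omega$ on $V^\perp$.

**Lemma 2.** *Let $g$ be represented by a measure $\mu$ of mass at most $1/3$. Let $n\ge2$ and $\mathrm{low}_{8n^3}(V)\le16^{-n}$. There is a nonnegative measure $\tilde\mu\le\mu$, supported on $\|\boldsymbol\omega_\perp\|\ge\sqrt2\,n$, such that the function $\tilde g$ it represents satisfies*
$$\mathbb E\,|g-g_V-\tilde g|\le C2^{-n}.$$

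The proofs are in Appendix B.1. They use only $\beta\le0.1$, so Theorem 4 also holds under the weaker form of Assumption 1 with $\beta=0.1$.

### 4.4 Positive Result - SGD on All Layers

**Theorem 5.** *Let $D,\Lambda\ge1$ and $\delta\in(0,1/2]$, and put $S=\Lambda(d/\delta)^D$. For each architecture $\mathsf A$, there are $m,\lambda,\eta,N$ and a number of steps, all between $S^{-C}$ and $S^C$, such that the following holds. For every $\Lambda$-regular head and every $\mathbf U\in\mathcal W_{\mathsf A}$, with probability at least $1-\delta$, SGD outputs $f$ with*
$$\mathcal R(f)\le\mathcal B_{\mathsf A}(D,\delta)+\delta .$$

No assumption on the noise or the Fourier norm is made here. Although the step size is common to all layers, a wide output layer moves much faster than the rest of the network. We analyze the two speeds separately. The proofs are in Appendix B.2.

### 4.5 The Fast Dynamics - Fitting the Head

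Write the network as $f(\mathbf x)=F(\mathbf W\mathbf x)$. The best head for the current first layer is
$$F^*(\mathbf z)=\mathbb E[y\mid\mathbf W\mathbf x=\mathbf z].$$
Let $\hat G$ be the mini-batch gradient with respect to the blocks, and let $\nabla_WJ$ be its expectation.

**Lemma 3.** *Let $\epsilon\in(0,1/2]$, let $\tau\ge1$ be an integer, and put $Q=\Lambda d\tau/\epsilon$. There are $m,\lambda,\eta,N$ between $Q^{-C}$ and $Q^C$, with $1/\eta$ an integer, such that for every $\Lambda$-regular head, with probability at least $1-\epsilon$, the first $\tau/\eta$ steps satisfy:*

*(a) $\|\hat G_t-\nabla_WJ\|\le\epsilon$ and $\eta\|\hat G_t\|^2\le\epsilon$ at every step;*

*(b) the average over $t$ of $\|F_t-F_t^*\|$ is at most $C\epsilon$.*

### 4.6 The Slow Dynamics - Aligning the Filters

Let $\mathbf W\mathbf U^\top=O_1\,\mathrm{diag}(\sigma_1,\ldots,\sigma_p)\,O_2^\top$ be a singular value decomposition. Expand $F$ and $F^*$ in the basis $O_1$, and $g$ in the basis $O_2$. The matching coordinates of $\mathbf W\mathbf x$ and $\mathbf U\mathbf x$ have correlations $\sigma_i\in[0,1]$, and the other pairs are independent. Hence
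$$\hat F^*_\alpha=\sigma^\alpha\hat g_\alpha,\qquad \mathcal R(f)=\|F-F^*\|^2+\|g\|^2-\|F^*\|^2, \tag{2}$$
where $\sigma^\alpha=\prod_i\sigma_i^{\alpha_i}$. In particular, $F^*$ is $\Lambda$-regular whenever $g$ is. Define
$$\Phi=\sum_{\text{blocks}}\log|\det(WU^\top)|,\qquad w_\alpha=\sum_i\alpha_i(\sigma_i^{-2}-1),\qquad P=\sum_\alpha\hat g_\alpha^2\sigma^{2\alpha}w_\alpha ,$$
where $U$ is the block of $\mathbf U$ corresponding to $W$. We have $\Phi\le0$, $P\ge0$ and $\min_i\sigma_i\ge e^\Phi$.

Up to small errors, $\Phi$ increases at rate $P$. This prevents the initial alignment in any direction from being lost, and it forces $P$ to be small at most steps.

**Lemma 4.** *Suppose $\min_i\sigma_i\ge\kappa>0$ and $\eta\|\hat G\|\le\kappa/2$. Then one step increases $\Phi$ by at least*
$$\eta\Big(P-\frac{2p}{\kappa}\|F-F^*\|-\frac{\sqrt p}{\kappa}\|\hat G-\nabla_WJ\|-\frac{2\eta}{\kappa^2}\|\hat G\|^2\Big).$$

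It remains to see that $P$ is small only near a barrier.

**Lemma 5.** *Suppose $\min_i\sigma_i\ge\kappa>0$ and $g$ is $\Lambda$-regular. For every $\theta\in(0,1/2]$ there is an admissible $V$ with*
$$\mathrm{low}_D(V)\le\frac{4P}{\theta\kappa^{2D}}+\Lambda\sqrt\theta,\qquad \|F^*\|^2\ge\|g_V\|^2-2\Lambda\theta^{1/3}.$$

---

# Supplementary Material

## A Proofs of Section 3

### A.1 Proofs of Section 3.1

**Proof of Lemma 1.** If $\xi$ is exactly Gaussian, then by Poisson summation $\gamma\xi\bmod1$ has density
$$1+2\sum_{j\ge1}e^{-2\pi^2\gamma^2j^2}\cos(2\pi ja).$$
Its total variation distance from the uniform law is at most $\sum_{j\ge1}e^{-2\pi^2\gamma^2j^2}\le2e^{-2\pi^2\gamma^2}$. Applying the same conditional law to both distributions of $a$ cannot increase this distance. ∎

The conditional law is a one-dimensional discrete Gaussian, which can be sampled efficiently to the required precision.

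**Proof of Theorem 1.** Let $T=2^{d^{c/2}}$ and $n=\lceil d/2\rceil$. Renumber the coordinates so that $|u_i|\ge1/(2\sqrt d)$ for $i\le n$. For $\mathbf s\in\{\pm1\}^n$, let $\mathbf u_{\mathbf s}$ be $\mathbf u$ with its first $n$ entries multiplied by those of $\mathbf s$. By equivariance, the learner has the same expected error $\mathrm{err}$ on every target $g(\langle\mathbf u,\mathbf x_1\rangle,\langle\mathbf u_{\mathbf s},\mathbf x_2\rangle)$.

We convert a sample $(\mathbf a,b)$ into an example as follows.

1. Draw $\mathbf x_1$ and the coordinates $x_{2,i}$, $i>n$, as standard Gaussians.
2. For $i\le n$, draw $x_{2,i}$ by Lemma 1 with $\gamma=du_i$ and $a=a_i$.
3. Put $o=d\sum_{i>n}u_ix_{2,i}$. Set $y=1$ if $\langle\mathbf u,\mathbf x_1\rangle>t_d$, and $y=\mathrm{sign}\sin(2\pi(b+o))$ otherwise.

The input is within distance $2ne^{-\pi^2d/2}$ of a standard Gaussian. Since $\mathbf s$ is integral,
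$$d\langle\mathbf u_{\mathbf s},\mathbf x_2\rangle\equiv\langle\mathbf a,\mathbf s\rangle+o\pmod 1 .$$
This phase is uniform and independent of $e$. So for an LWE sample, $y$ differs from the true label with probability at most $2\mathbb E|e|\le2\beta$. Each example is therefore within distance $\epsilon_0=2\beta+2ne^{-\pi^2d/2}$ of a true one.

Run the learner on $T$ converted examples, and use one more as a test. Accept if the test point has $\langle\mathbf u,\mathbf x_1\rangle\le t_d$ and its label is predicted correctly. If the $b$'s are uniform, the acceptance probability is $\frac12(1-\frac1d)$. For LWE samples it is at least $1-\frac1d-\mathrm{err}-(T+1)\epsilon_0$.

This distinguisher has size $\mathrm{poly}(T)\le2^{n^c}$. By Assumption 1,
$$\mathrm{err}\ge\tfrac12(1-\tfrac1d)-(T+1)\epsilon_0-2^{-n^c}\ge\tfrac12-\tfrac1d$$
for large $d$. ∎

### A.2 Proofs of Section 3.2

**Proof of Theorem 2.** We first check regularity. Let $\mathbf z(\theta)=\mathbf z\cos\theta+\mathbf z'\sin\theta$, for independent standard Gaussians $\mathbf z,\mathbf z'$. Each coordinate is a sinusoid with a uniform phase, and its amplitude exceeds $|t|$ with probability $e^{-t^2/2}$. So it crosses the level $t$ during $[0,\theta]$ an expected $(\theta/\pi)e^{-t^2/2}$ times.

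The head changes value only when $z_1$ crosses $t_d$ or $z_2$ crosses a multiple of $1/(2d)$. Therefore
$$2\sum_\alpha(1-\cos^{|\alpha|}\theta)\,\hat g_\alpha^2=\mathbb E\big(g(\mathbf z)-g(\mathbf z(\theta))\big)^2\le Cd\theta .$$
Take $\theta=j^{-1/2}$ and use $\cos\theta\le e^{-\theta^2/2}$. This shows that $g$ is $Cd$-regular.

Next, the wave is odd, so
$$\hat g_{(1,0)}=\mathbb E[z_1\mathbf 1_{z_1>t_d}]\ge t_d/d\ge1/d,$$
where $t_d\ge1$ because $d\ge7$. Thus $\mathrm{low}_1(\{0\})\ge d^{-2}$. For $\delta=\min\{\epsilon,1/(2d^2)\}$, the only $(1,\delta)$-barrier for WS is $\mathbb R^2$, and $\mathcal B_{WS}(1,\delta)=0$. Apply Theorem 5. ∎

## B Proofs of Section 4

### B.1 Proofs of Section 4.3

**Proof of Lemma 2.** Put $g^\perp=g-g_V$, $D=8n^3$ and $t=1/(2n^2)$. Write $\mathbf z=(\mathbf z_V,\mathbf z_\perp)$. Let $G_s$ denote convolution with $N(0,sI)$ in the variable $\mathbf z_\perp$.

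We first bound $G_sg^\perp$ for $t\le s\le nt$. Note that $nt\le1/4$. The map
$$F\mapsto(G_sF)(\mathbf z_V,\sqrt{1-s}\,\mathbf z_\perp)$$
multiplies $\mathrm{He}_\alpha$ by $(1-s)^{|\alpha|_\perp/2}$. So if $\mathbf z_V$ is standard Gaussian and $\mathbf z_\perp\sim N(0,(1-s)I)$, the second moment of $G_sg^\perp$ is
$$\sum_{|\alpha|_\perp\ge1}(1-s)^{|\alpha|_\perp}\hat g_\alpha^2\le\mathrm{low}_D(V)+e^{-tD}\le2\cdot16^{-n}.$$
The density of $N(0,1)$ relative to $N(0,1-s)$ has second moment $(1-s)/\sqrt{1-2s}\le2$ under the latter law. By Cauchy-Schwarz, under the standard Gaussian law,
$$\mathbb E|G_sg^\perp|\le C4^{-n}.$$

Now expand $(I-G_t)^n=\sum_j(-1)^j\binom njG_{jt}$. The previous bound gives
$$\mathbb E\,|g^\perp-(I-G_t)^ng^\perp|\le2^n\cdot C4^{-n}=C2^{-n}.$$
On the other hand, $G_tg_V=g_V$, so
$$(I-G_t)^ng^\perp=(I-G_t)^ng=\int\big(1-e^{-t\|\boldsymbol\omega_\perp\|^2/2}\big)^n\cos(\langle\boldsymbol\omega,\mathbf z\rangle+\varphi)\,d\mu .$$
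The multiplier in this integral lies in $[0,1]$. It is at most $2^{-n}$ when $\|\boldsymbol\omega_\perp\|^2<2n^2$. Let $\tilde\mu$ be $\mu$ times the multiplier, restricted to $\|\boldsymbol\omega_\perp\|^2\ge2n^2$. The discarded part is at most $2^{-n}$ at every point. ∎

**Proof of Theorem 4.** Fix an $(8n^3,16^{-n})$-barrier $V$. Take $\tilde\mu$ and $\tilde g$ from Lemma 2, and let $A\le1/3$ be the mass of $\tilde\mu$. If $A=0$, then $\|g-g_V\|^2\le C2^{-n}$ and there is nothing to prove for this $V$. We may clip the learner's predictions to $[-1,1]$, as this does not increase its risk.

*Embedding the secret.* Since $V$ is admissible, it specifies a subspace of the output space of each block. For each block, choose an orthonormal basis of its output space, made of vectors in that subspace and in its orthogonal complement. Assign to these vectors disjoint sets of $n$ input coordinates, which is possible because $rn\le d$. On its set, let the filter of a vector be $\mathbf 1/\sqrt n$ if the vector lies in the subspace, and $\mathbf s/\sqrt n$ otherwise.

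This defines $\mathbf U_{\mathbf s}\in\mathcal W_{\mathsf A}$. Let $\mathbf z=\mathbf U_{\mathbf s}\mathbf x$. There are disjoint subvectors $\mathbf x^{(1)},\ldots,\mathbf x^{(p)}\in\mathbb R^n$ of $\mathbf x$ such that, in the chosen basis,
$$z_j=\langle\mathbf 1,\mathbf x^{(j)}\rangle/\sqrt n\ \text{ for the coordinates of }V,\qquad z_j=\langle\mathbf s,\mathbf x^{(j)}\rangle/\sqrt n\ \text{ for those of }V^\perp .$$
In particular, $\mathbf z_V$ can be computed without $\mathbf s$.

*Converting a sample.* Given $(\mathbf a,b)$, proceed as follows.

1. Draw $(\boldsymbol\omega,\varphi)$ from $\tilde\mu/A$, and put $\gamma=\|\boldsymbol\omega_\perp\|/(2\pi\sqrt n)$. Then $2\pi^2\gamma^2\ge n$.
2. Draw $\boldsymbol\xi\in\mathbb R^n$ with $\gamma\boldsymbol\xi\equiv\mathbf a\pmod1$, by applying Lemma 1 to each coordinate.
3. Draw $\mathbf x$ from the standard Gaussian law conditioned on $\sum_j\omega_j\mathbf x^{(j)}=\|\boldsymbol\omega_\perp\|\boldsymbol\xi$, where $j$ ranges over the coordinates of $V^\perp$.
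4. With $\vartheta=\mathbb E\cos(2\pi e)=e^{-2\pi^2\beta^2}\ge1/2$, draw $y\in\{\pm1\}$ with mean
$$g_V(\mathbf z_V)+\frac A\vartheta\cos\big(2\pi b+\langle\boldsymbol\omega_V,\mathbf z_V\rangle+\varphi\big).$$

The mean in step 4 has magnitude at most $\frac13+\frac23$, so the step is valid.

If $b$ is uniform, then $\mathbb E[y\mid\mathbf x]=g_V(\mathbf z_V)$. Suppose instead that $(\mathbf a,b)$ is an LWE sample. Then
$$2\pi b\equiv2\pi\gamma\langle\boldsymbol\xi,\mathbf s\rangle+2\pi e=\langle\boldsymbol\omega_\perp,\mathbf z_\perp\rangle+2\pi e\pmod{2\pi}.$$
Averaging over $e$, the mean of $y$ given $\mathbf x,\boldsymbol\omega,\varphi$ is $g_V(\mathbf z_V)+A\cos(\langle\boldsymbol\omega,\mathbf z\rangle+\varphi)$.

By Lemma 1, up to total variation distance $2ne^{-n}$, the vector $\mathbf x$ is standard Gaussian and independent of $(\boldsymbol\omega,\varphi)$. In that ideal experiment, $\mathbb E[y\mid\mathbf x]=g_V+\tilde g$. A binary label is determined in law by its conditional mean. So by Lemma 2, each converted example is within distance $Cn2^{-n}$ of a true example of the target $(\mathbf U_{\mathbf s},g)$.

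*The distinguisher.* Draw one uniformly random element of $\mathcal G_{\mathsf A}$, and apply it to all inputs before passing them to the learner. The first layer that the learner faces is then uniform in $\mathcal W_{\mathsf A}$. Train on $T$ converted examples, and let $f$ be the prediction on one more example $(\mathbf x,y)$. Put
$$Y=f\cdot(y-g_V(\mathbf z_V))\in[-2,2],$$
and accept with probability $(2+Y)/4$.

If the $b$'s are uniform, then $\mathbb EY=0$. For LWE samples, $\mathbb EY$ is within $CTn2^{-n}$ of $\mathbb E[f\cdot(g-g_V)]$, where the latter is computed with true examples.

The frequencies, the phases, the rotation, the vectors $\mathbf z_V$ and the values $g_V(\mathbf z_V)$ are independent of the challenge. By averaging, they can be fixed and built into the circuit without reducing its advantage. So no computability assumption on $g$ is needed, and the circuit has size $\mathrm{poly}(T)\le2^{n^c}$. Assumption 1 gives
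$$\mathbb E[f\cdot(g-g_V)]\le4\cdot2^{-n^c}+CTn2^{-n}\le\frac1{2T}.$$
Finally, $g_V$ is orthogonal to $g-g_V$, so
$$\mathbb E(f-g)^2=\mathbb E(f-g_V)^2-2\,\mathbb E[f\cdot(g-g_V)]+\|g-g_V\|^2\ge\|g-g_V\|^2-1/T .$$
Take the supremum over $V$. ∎

### B.2 Proofs of Sections 4.4-4.6

Write $\bar{\mathbf z}=(\mathbf z,1)$. For $\psi\in L^2(N(0,I_{p+1}))$, define
$$(\mathcal S\psi)(\mathbf z)=\mathbb E_{\mathbf h}\big[\psi(\mathbf h)\,\mathrm{ReLU}(\langle\mathbf h,\bar{\mathbf z}\rangle)\big],\qquad K=\mathcal S\mathcal S^* .$$
We use the ridge regression identity, which holds for any bounded operator $\mathcal S$ between Hilbert spaces:
$$\min_\psi\ \|\mathcal S\psi-F\|^2+\lambda\|\psi\|^2=\lambda\langle F,(\mathcal S\mathcal S^*+\lambda)^{-1}F\rangle .\tag3$$

**Lemma 6.** *Let $\epsilon\in(0,1/2]$ and $\lambda\le(\epsilon/\Lambda)^C$. Every $\Lambda$-regular $F:\mathbb R^p\to[-1,1]$ satisfies $\lambda\langle F,(K+\lambda)^{-1}F\rangle\le\epsilon^2$.*

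**Proof.** By (3), it suffices to find $\psi$ with $\|\mathcal S\psi-F\|\le\epsilon/2$ and $\|\psi\|\le(\Lambda/\epsilon)^C$.

Let $F_0(\mathbf z)=\mathbb E_{\boldsymbol\xi}F(t\mathbf z+\sqrt{1-t^2}\,\boldsymbol\xi)$ for a standard Gaussian $\boldsymbol\xi$. For every $j\ge1$,
$$\|F-F_0\|^2\le j^2(1-t)^2+\Lambda/\sqrt j .$$
So $\|F-F_0\|\le\epsilon/4$ for some $t$ with $1-t=(\epsilon/\Lambda)^C$. The function $F_0$ is bounded by 1. By Gaussian integration by parts, it is $L$-Lipschitz with $L=(1-t)^{-1/2}$.

Fix a probability density $\chi$ on $\mathbb R^p$ with a finite first moment, whose Fourier transform is supported in the unit ball. For $R\ge2$, let $F_1$ be the convolution of $F_0\mathbf 1_{\|\mathbf z\|\le2R}$ with $R^p\chi(R\,\cdot)$. Then $|F_1-F_0|\le CL/R$ on the ball of radius $R$. Moreover,
$$F_1(\mathbf z)=\int_{\|\boldsymbol\omega\|\le R}q(\boldsymbol\omega)e^{i\langle\boldsymbol\omega,\mathbf z\rangle}d\boldsymbol\omega,\qquad|q|\le CR^p .$$

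Let $\zeta$ be a twice continuously differentiable function that equals $e^{is}$ for $|s|\le R^2$, vanishes for $|s|\ge2R^2$, and has $|\zeta|,|\zeta''|\le C$. Put
$$F_2(\mathbf z)=\mathrm{Re}\int q(\boldsymbol\omega)\,\zeta(\langle\boldsymbol\omega,\mathbf z\rangle)\,d\boldsymbol\omega .$$
Then $F_2=F_1$ on the ball of radius $R$, and $|F_2|\le CR^{2p}$ everywhere. By the Gaussian tail bound, $\|F_2-F_0\|\le CL/R$. This is at most $\epsilon/4$ for $R=CL/\epsilon$.

Finally, $\zeta(s)=\int\mathrm{ReLU}(s-s')\zeta''(s')\,ds'$. Substitute $(\boldsymbol\omega,-s')=R^2\mathbf h$. Then $\mathbf h$ ranges over a subset of the ball of radius 3, where the Gaussian density is at least $1/C$. By the homogeneity of ReLU, $F_2=\mathcal S\psi$ with $|\psi|\le CR^{3p+4}$. ∎

**Proof of Lemma 3.** Take $\lambda=(\epsilon/\Lambda)^C$ as in Lemma 6. Let $H$ be the matrix with rows $\mathbf h_j$, and define
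$$\bar{\mathbf v}=\sqrt m\,\mathbf v,\qquad\phi_H(\mathbf z)=\mathrm{ReLU}(H\bar{\mathbf z})/\sqrt m,\qquad\mathcal S_H\bar{\mathbf v}=\langle\bar{\mathbf v},\phi_H(\cdot)\rangle .$$
Then $F=\mathcal S_H\bar{\mathbf v}$. Since $\mathbf W\mathbf x$ is standard Gaussian, $J$ equals
$$\tfrac12\|\mathcal S_H\bar{\mathbf v}-F^*\|^2+\tfrac\lambda2\|\bar{\mathbf v}\|^2$$
plus a term independent of $\bar{\mathbf v}$. Its minimizer over $\bar{\mathbf v}$ is
$$\bar{\mathbf v}^*=(\mathcal S_H^*\mathcal S_H+\lambda)^{-1}\,\mathbb E[y\,\phi_H(\mathbf W\mathbf x)].$$
Comparing with $\bar{\mathbf v}=0$ gives $\|\bar{\mathbf v}^*\|\le\lambda^{-1/2}$. We set $\eta=\eta_0/m$, so that the step size for $\bar{\mathbf v}$ is $\eta_0$.

*Estimates.* Suppose that
$$\|H\|^2\le8(p+1)m,\qquad\|\bar{\mathbf v}\|\le3\lambda^{-1/2}.\tag4$$
Then $\phi_H$ is $C$-Lipschitz and $\|\phi_H(\mathbf z)\|\le C\|\bar{\mathbf z}\|$. Also, $\|\phi_H(\mathbf z)-\phi_{H'}(\mathbf z)\|\le\|H-H'\|\,\|\bar{\mathbf z}\|/\sqrt m$. Hence
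$$\|\mathcal S_H\|_{op}\le C,\qquad\|\mathcal S_H-\mathcal S_{H'}\|_{op}\le C\|H-H'\|/\sqrt m .$$
Fix $\eta_0$ to be the reciprocal of an integer constant, so that $\eta_0(\|\mathcal S_H\|_{op}^2+\lambda)\le1$ under (4). By the formula for $\bar{\mathbf v}^*$, changing the lower layers within (4) moves $\bar{\mathbf v}^*$ by at most
$$C\lambda^{-3/2}\big(\|\mathbf W-\mathbf W'\|+\|H-H'\|/\sqrt m\big).\tag5$$

Under (4), we also have $|f-y|\le C\lambda^{-1/2}\|\bar{\mathbf z}\|$, $\|\nabla F\|\le C\lambda^{-1/2}$ and $\|\mathbf v\|\le3(\lambda m)^{-1/2}$. Consider three single-example gradients: the one in $\bar{\mathbf v}$, the one in the blocks, and $\sqrt m$ times the one in $H$. By these bounds, each has root mean square norm at most $\Gamma=C\sqrt d/\lambda$.

Choose
$$m=\big\lceil C\tau\Gamma^2\lambda^{-3}/\epsilon\big\rceil,\qquad N=\Big\lceil\frac{6\Gamma^2\,\tau/\eta}{\epsilon^3\lambda^2}\Big\rceil .$$
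By Chebyshev's inequality and a union bound, with probability at least $1-\epsilon/2$, all three mini-batch gradients are within $\epsilon\lambda$ of their expectations, at every step until (4) first fails. In particular, their norms are at most $2\Gamma$.

The operator $\mathcal S_{H_0}\mathcal S_{H_0}^*$ is an average of $m$ independent rank one operators with mean $K$. Its expected squared Hilbert-Schmidt distance from $K$ is at most $C/m$. So with probability at least $1-\epsilon/2$,
$$\|\mathcal S_{H_0}\mathcal S_{H_0}^*-K\|_{op}\le\lambda/4,\qquad\|H_0\|^2\le2(p+1)m .$$
We work on the intersection of these two events.

*Tracking.* Let $e_t=\|\bar{\mathbf v}_t-\bar{\mathbf v}_t^*\|$, so that $e_0\le\lambda^{-1/2}$. Suppose that (4) holds up to time $t$. Each step moves $H$ by at most $2\eta\Gamma/\sqrt m$, and therefore
$$\|H_{t+1}-H_0\|/\sqrt m\le2\tau\Gamma/m .\tag6$$
The right side is at most 1, which preserves the first part of (4).

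The projection at most doubles the length of a step, so $\mathbf W$ moves by at most $C\eta\Gamma$. The exact gradient step in $\bar{\mathbf v}$ contracts the distance to $\bar{\mathbf v}_t^*$ by a factor $1-\eta_0\lambda$. Together with (5), this gives
$$e_{t+1}\le(1-\eta_0\lambda)e_t+\eta_0\epsilon\lambda+C\lambda^{-3/2}\eta\Gamma .$$
Summing the geometric series and using the choice of $m$,
$$e_{t+1}\le(1-\eta_0\lambda)^{t+1}\lambda^{-1/2}+2\epsilon .\tag7$$
Hence $\|\bar{\mathbf v}_{t+1}\|\le3\lambda^{-1/2}$. By induction, (4), (6) and (7) hold throughout. Part (a) follows, since $4\eta\Gamma^2\le\epsilon$.

*Approximation.* By (6) and the choice of $m$, we have $\|\mathcal S_{H_t}\mathcal S_{H_t}^*-K\|_{op}\le\lambda/2$. Thus
$$\mathcal S_{H_t}\mathcal S_{H_t}^*+\lambda\succeq(K+\lambda)/2 .$$
The function $F_t^*$ is $\Lambda$-regular and bounded by 1. So (3) and Lemma 6 give $\|\mathcal S_{H_t}\bar{\mathbf v}_t^*-F_t^*\|^2\le2\epsilon^2$, and hence
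$$\|F_t-F_t^*\|\le2\epsilon+Ce_t .$$
By (7), the average of $e_t$ over the $\tau m/\eta_0$ steps is at most $\lambda^{-3/2}/(\tau m)+2\epsilon\le3\epsilon$. This proves (b). ∎

**Proof of Lemma 4.** For a block $W$, put
$$M=WU^\top,\qquad Z=M^{-\top}U-W .$$
Direct multiplication gives
$$ZW^\top=0,\qquad ZU^\top=M^{-\top}-M,\qquad ZZ^\top=(MM^\top)^{-1}-I .$$

*The step in $\Phi$.* Let $X=W-\eta\hat G$, where $\hat G$ here denotes the component of the gradient in this block. After the projection, the block contributes
$$\log|\det(XU^\top)|-\tfrac12\log\det(XX^\top)$$
to $\Phi$. For the first term, use $\log\det(I+E)\ge\mathrm{tr}\,E-\|E\|^2$, valid for $\|E\|\le1/2$, with $E=-\eta M^{-1}\hat GU^\top$. For the second, use $\log\det(XX^\top)\le\mathrm{tr}(XX^\top-I)$. Summing over the blocks, $\Phi$ increases by at least
$$-\eta\langle\hat G,Z\rangle-2\eta^2\|\hat G\|^2/\kappa^2 .$$
Also $\|Z\|\le\sqrt p/\kappa$, where $Z$ now collects all the blocks. It remains to show that
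$$-\langle\nabla_WJ,Z\rangle\ge P-\frac{2p}\kappa\|F-F^*\| .\tag8$$

*The derivative of $J$.* The objective is differentiable in the blocks, since every ReLU unit that depends on the input is at its kink with probability zero. Move every block along the curve
$$W(s)=(I+s^2ZZ^\top)^{-1/2}(W+sZ).$$
This curve has orthonormal rows, and its initial velocity is $Z$. By the identities above, the singular vectors of $\mathbf W(s)\mathbf U^\top$ stay fixed, and the singular values are
$$\sigma_i(s)=\frac{\sigma_i+s(\sigma_i^{-1}-\sigma_i)}{\sqrt{1+s^2(\sigma_i^{-2}-1)}} .$$
Along the curve, $\mathbb Ef^2=\|F\|^2$ is constant. So by (2),
$$J=\mathrm{const}-\sum_\alpha\hat F_\alpha\hat g_\alpha\,\sigma(s)^\alpha .$$
A singular value equal to 1 stays equal to 1, and the others stay bounded away from 1 for small $s$. The derivatives of $\sigma(s)^\alpha$ are therefore bounded uniformly in $\alpha$, and we may differentiate term by term:
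$$-\langle\nabla_WJ,Z\rangle=\sum_\alpha\hat F_\alpha\hat g_\alpha\sigma^\alpha w_\alpha=P+\sum_\alpha(\hat F_\alpha-\hat F_\alpha^*)\,\hat g_\alpha\sigma^\alpha w_\alpha .$$
For integers $j\ge0$ and $x\in(0,1]$, we have $jx^{j-1}(1-x)\le1-x^j\le1$. Hence
$$0\le\sigma^\alpha w_\alpha\le\sum_i\alpha_i\sigma_i^{\alpha_i-1}(1-\sigma_i)\frac{1+\sigma_i}{\sigma_i}\le\frac{2p}\kappa .$$
Now (8) follows from Cauchy-Schwarz and $\|g\|\le1$. ∎

**Proof of Lemma 5.** Let $V$ be spanned by the right singular vectors of $\mathbf W\mathbf U^\top$ with $\sigma_i^2\ge1-\theta$. It is a spectral subspace of $(\mathbf W\mathbf U^\top)^\top\mathbf W\mathbf U^\top$. This matrix has the block pattern of the architecture, so $V$ is admissible.

Consider $\alpha$ with $1\le|\alpha|_\perp\le D$ and $|\alpha|\le1/\theta$. Then
$$w_\alpha\ge\theta,\qquad\sigma^{2\alpha}\ge(1-\theta)^{1/\theta}\kappa^{2D}\ge\kappa^{2D}/4 .$$
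The total weight $\sum\hat g_\alpha^2$ of these terms is thus at most $4P/(\theta\kappa^{2D})$. By regularity, the terms with $|\alpha|>1/\theta$ weigh at most $\Lambda\sqrt\theta$. This proves the first claim.

For the second claim, (2) gives
$$\|F^*\|^2\ge\sum_{|\alpha|_\perp=0}(1-\theta)^{|\alpha|}\hat g_\alpha^2 .$$
If $|\alpha|\le\theta^{-2/3}$, the factor $(1-\theta)^{|\alpha|}$ is at least $1-\theta^{1/3}$. The remaining terms weigh at most $\Lambda\theta^{1/3}$. ∎

**Proof of Theorem 5.** An initial block has the law of $(XX^\top)^{-1/2}X$, for a standard Gaussian matrix $X$ with $r'\le p$ rows. Therefore
$$|\det(WU^\top)|\ge|\det(XU^\top)|\,/\,\|X\|^{r'} .$$
The numerator is distributed as a product of $r'$ chi variables, each of which is below $t$ with probability at most $t$. Markov's inequality bounds the denominator. So for $\kappa=(\delta/d)^C$, with probability at least $1-\delta/5$,
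$$\Phi_0\ge1+\log\kappa .$$

Set
$$\theta=\Big(\frac\delta{8\Lambda}\Big)^3,\qquad\tau=\Big\lceil\frac{40\log(1/\kappa)}{\theta\kappa^{2D}\delta^2}\Big\rceil,\qquad\epsilon=\frac{\kappa^2}{C\tau} .$$
Run $\tau/\eta$ steps with the hyperparameters of Lemma 3. All of them lie between $S^{-C}$ and $S^C$. The conclusions of that lemma hold with probability at least $1-\delta/5$.

As long as $\Phi_t\ge\log\kappa$, Lemma 4 applies, because $\eta\|\hat G_t\|\le\sqrt\epsilon\le\kappa/2$. By Lemma 3, its error terms sum to at most $C\tau\epsilon/\kappa^2\le1$ over the whole run. Since $P_t\ge0$, induction gives
$$\Phi_t\ge\Phi_0-1+\eta\sum_{t'<t}P_{t'}\ge\log\kappa\qquad\text{for all }t\le\tau/\eta .$$
As $\Phi_t\le0$, the average of $P_t$ over the run is at most
$$\log(1/\kappa)/\tau\le\theta\kappa^{2D}\delta^2/40 .$$
The average of $\|F_t-F_t^*\|$ is at most $C\epsilon\le\delta^2/10$. By Markov's inequality, with probability at least $1-2\delta/5$, a random iterate satisfies
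$$P_t\le\theta\kappa^{2D}\delta/8,\qquad\|F_t-F_t^*\|\le\delta/2 .$$
For such an iterate, Lemma 5 gives an admissible $V$ with $\mathrm{low}_D(V)\le\delta/2+\delta/8$, so $V$ is a $(D,\delta)$-barrier. By (2) and the second claim of Lemma 5,
$$\mathcal R(f)\le\frac{\delta^2}4+\|g\|^2-\|g_V\|^2+\frac\delta4\le\mathcal B_{\mathsf A}(D,\delta)+\delta .$$
The failure probabilities sum to less than $\delta$. ∎### B.3 Proofs of Section 4.2

**Proof of Theorem 3.** Let $n=\lceil(\log_2T)^{2/c}\rceil$, $D=8n^3$ and $\delta=16^{-n}$. Then $d\le T\le2^{n^{c/2}}$. Also $n\le\sqrt d+1$, so $rn\le d$ for large $d$. By Theorem 4,
$$R\ge\mathcal B_{\mathsf A}(D,\delta)-1/T .$$
Apply Theorem 5 with $\Lambda=T$. With probability at least $1-\delta\ge1-1/T$, SGD has risk at most
$$\mathcal B_{\mathsf A}(D,\delta)+\delta\le R+2/T .$$
Its cost is at most $\big(T(d/\delta)^D\big)^C\le\exp((\log T)^C)$. ∎
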